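# Lookahead is Nearly Optimal for the K-Dimension of Perfect Classes, Assuming Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the time needed to tell a class whose optimal mistake bound equals the halving bound from a class whose optimal mistake bound is much smaller. The class is given as a binary matrix with $n$ entries.

Call a class of $2^k$ Boolean functions *perfect* if its K-dimension (Littlestone dimension) is $k$. Fix $\beta\ge 1$, and consider the problem of distinguishing perfect classes from classes of dimension at most $\beta k/\log k$. We show that greedy splitting with lookahead solves it in time $n^{O((\log n)^{1-1/\beta})}$.

Our main result is that, under the randomized Exponential Time Hypothesis, no smaller constant can replace $1-1/\beta$ when $\beta>1$. Under this hypothesis the problem is therefore polynomial for $\beta=1$ and for no larger $\beta$, and every number between 0 and 1 is the optimal exponent for some $\beta$.

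## 1 Introduction

A learner who must predict the values of an unknown member of a known class $C$ can always follow the majority of the remaining candidates. This halving rule errs at most $\log|C|$ times. Before looking for a better rule, one would like to know whether there is any room for improvement.

Littlestone [Lit88] showed that the optimal mistake bound is a combinatorial parameter $K(C)$, the largest depth of a complete decision tree all of whose leaves are realized by $C$. We call $C$ *perfect* if $K(C)=\log|C|$, so that there is no room at all.

Frances and Litman [FL98] proved that optimal learning is polynomially equivalent to computing $K$. They also reduced the VC-dimension problem, which is complete for LOGNP [PY96], to computing $K$. Their reduction starts from a perfect class and replaces a small part of its vectors. The hard question is then whether the dimension has dropped by even one.

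The main contribution of this paper is to determine how far this drop can be enlarged when the positive instances are perfect, and how the running time depends on it. Let $|C|=2^k$, let $n$ be the size of the matrix of $C$, and fix $\beta\ge1$. Assuming the randomized Exponential Time Hypothesis (ETH), distinguishing
$$K(C)=k\qquad\text{from}\qquad K(C)\le\frac{\beta k}{\log k}$$
has time complexity $n^{(\log n)^{1-1/\beta+o(1)}}$. More precisely, time $n^{O((\log n)^\gamma)}$, for a constant $\gamma\ge0$, suffices if and only if $\gamma\ge 1-1/\beta$.

The closest earlier results concern arbitrary classes. Under randomized ETH, Manurangsi and Rubinstein [MR17] showed that approximating $K$ within some constant factor takes time $n^{(\log n)^{1-o(1)}}$. Under the same hypothesis, Manurangsi [Man23] obtained the bound $n^{(\log n)^{1/3-o(1)}}$ for every constant factor. Under randomized Gap-ETH he excluded polynomial-time approximation within $o(\log n)$. These theorems do not promise perfect positive instances, and the last one cannot, as our algorithm shows. As a by-product, we raise the exponent $1/3$ to any constant below 1.

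Section 2 gives the algorithm. Section 3 gives the lower bound, in two steps. The first produces constraint systems that are either satisfiable or so far from it that any $s$ labels, combined freely, satisfy only slightly more than $s$ constraints. The second turns such a system into a class, without losing a constant factor in the dimension. Both steps must be nearly lossless, since a constant factor in the dimension changes the exponent.

## 2 Perfect Classes and the K-Dimension

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. A *class* over a finite set $X$ of *points* is a set $C\subseteq\{0,1\}^X$. Its members are called *vectors*. A class is given as a matrix with $n=|C|\cdot|X|$ entries. We write $C^{x=i}=\{c\in C\mid c(x)=i\}$ and $\binom{h}{\le j}=\sum_{i\le j}\binom hi$.

### 2.1 The Gap Problem

**Definition 1:** A *$d$-decision tree* over $X$ is a map $T$ from the binary words of length less than $d$ into $X$. Its *leaves* are the words of length $d$. A vector $c$ *reaches* a word $v$ if $c(T(u))=i$ whenever $u\cdot i$ is a prefix of $v$. If every leaf is reached by a vector of $C$, then $T$ is a $d$-decision tree *of $C$*. The *K-dimension* $K(C)$ is the largest $d$ for which such a tree exists.

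**Theorem 1:** (Littlestone [Lit88]) The least worst-case number of mistakes of a deterministic learner for a nonempty class $C$ is $K(C)$, and $K(C)\le\log|C|$.

**Definition 2:** A class $C$ is *perfect* if $|C|=2^{K(C)}$. For a constant $\beta\ge1$, the *$\beta$-Gap Problem* is the following promise problem.

*Instance:* A class $C$ of $2^k$ vectors, $k>2^\beta$, which is either perfect or satisfies $K(C)\le\beta k/\log k$.

*Question:* Is $C$ perfect?

### 2.2 Lookahead Resolves the Gap Problem

A decision tree is *$\tau$-heavy* for a class $S$ if each leaf is reached by at least $\tau$ vectors of $S$.

**Lemma 1:** Let $C$ be a perfect class of $2^k$ vectors, $1\le\ell\le k$ and $\tau\ge1$. Every $S\subseteq C$ with $|S|\ge\tau(ek/\ell)^\ell$ has a $\tau$-heavy $\ell$-decision tree.

**Proof:** Fix a $k$-decision tree $T$ of $C$. Each leaf is reached by exactly one vector. We prove the following by induction on $h$: if all vectors of $S$ reach a word $u$ of length $k-h$, and $S$ has no $\tau$-heavy $j$-decision tree, then $|S|\le\tau\binom h{\le j}$.

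If $j=0$ then $|S|<\tau$, and if $h=0$ then $|S|\le1$. Otherwise split $S$ by the point $T(u)$. Neither part has a heavy tree of depth $j$, and at most one has a heavy tree of depth $j-1$. Hence
$$|S|\le\tau\binom{h-1}{\le j}+\tau\binom{h-1}{\le j-1}=\tau\binom h{\le j}.$$
The lemma follows from the case $h=k$, since $\binom k{\le\ell}<(ek/\ell)^\ell$. □

**Lemma 2:** Given a perfect class of $2^k$ vectors and an integer $1\le\ell\le k$, one can find in time $n^{O(\ell)}$ a decision tree of the class whose depth exceeds $k/\log(ek/\ell)-\ell$.

**Proof:** Put $V_0(S)=|S|$ and $V_j(S)=\max_x\min_{i\in\{0,1\}}V_{j-1}(S^{x=i})$. This recursion finds an $\ell$-decision tree that is as heavy as possible for $S$, in time $(2|X|)^\ell n^{O(1)}$.

Start with the tree of depth 0. In each round, attach to every leaf the heaviest $\ell$-decision tree for the vectors reaching it. Stop if an empty leaf appears, so that no round treats more than $|C|$ leaves. By Lemma 1, after $i$ rounds every leaf is reached by at least $2^k(ek/\ell)^{-i\ell}$ vectors, provided this number is at least 1. Thus $\lfloor k/(\ell\log(ek/\ell))\rfloor$ rounds succeed. □

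**Theorem 2:** For every constant $\beta\ge1$, the $\beta$-Gap Problem can be solved in deterministic time $n^{O((\log n)^{1-1/\beta})}$. On a perfect class the algorithm finds a decision tree of the class of depth greater than $\beta k/\log k$.

**Proof:** For bounded $k$ use exhaustive search. For large $k$ run the algorithm of Lemma 2 with $\ell=\lceil2e\,k^{1-1/\beta}\rceil$. Then $\log(ek/\ell)\le(\log k)/\beta-1$ and $\ell=o(k/\log^2k)$. On a perfect class the depth obtained exceeds
$$\frac{\beta k}{\log k-\beta}-\ell>\frac{\beta k}{\log k}.$$
A negative instance has no decision tree of such a depth. □

## 3 Satisfiability is Reducible to the Gap Problem

*Randomized ETH* states that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $2^{o(M)}$ [IP01, IPZ01]. We start from the following form of the PCP theorem; see [DM18, Theorem 6].

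**Theorem 3:** (Ben-Sasson and Sudan [BS08], Dinur [Din07]) There are constants $\mu>0$ and $\Delta$, and a polynomial-time map from 3-CNF formulas with $M$ clauses to 3-CNF formulas $\Phi$ with $N\le M(\log M)^{O(1)}$ clauses, with the following properties. Each variable of $\Phi$ occurs in at most $\Delta$ clauses. If the input is satisfiable, so is $\Phi$. Otherwise $\Phi$ is *far*, meaning that every assignment violates at least $\mu N$ clauses.

Throughout this section $\Phi$ is such a formula. Fix $\gamma\in(0,1)$ and a positive integer $J$ such that $\delta=1/J$ satisfies $\gamma+4\delta<1$. Put
$$k=\lceil N^{1/(1+\gamma)}\rceil .$$
We assume that $N$ is large. Hidden constants may depend on $\gamma,J,\mu,\Delta$. All random choices below can be sampled with negligible error, which we ignore.

The reduction passes through the following intermediate object.

**Definition 3:** A *labeling system* consists of *sites*, pairwise disjoint sets of *labels* for the sites, and *constraints*. A constraint has a set of sites, called its *scope*, and a set of *permitted tuples*, each containing one label for each site of the scope. A set of labels *covers* a constraint if it contains all labels of some permitted tuple.

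The system is *satisfiable* if some set with one label per site covers all constraints. It is *$\lambda$-thin* if every set $S$ of labels covers at most $\lambda|S|$ constraints.

Note that in the last condition $S$ may contain many labels of the same site.

### 3.1 Reduction into Labeling Systems

Set
$$\alpha=k^{-\gamma\delta},\quad m=\lceil k^{\gamma\delta+\delta^2}\rceil,\quad a=J+48J^3,\quad \kappa=\lceil\alpha^{-1}\log^3k\rceil,\quad \lambda=16Ja\kappa .$$
Since $\gamma<1$, we have $\lambda\le k^\delta$. Elements of $[m]$ are called *indices*. A *$p$-random* set contains each index independently with probability $p$.

Choose independent uniformly random $a$-subsets $A_1,\dots,A_k$ of $[m]$. For each clause $\varphi$ choose an independent $\alpha$-random set $P_\varphi$. For a variable $\xi$, let $P_\xi$ be the union of $P_\varphi$ over the clauses containing $\xi$. The system is defined as follows.

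1. The sites are the $J$-subsets of $[m]$. There are at most $k^{\gamma+\delta}$ of them.
2. A label of the site $I$ is an assignment, tagged with $I$, to the variables $\xi$ with $I\subseteq P_\xi$. It must satisfy all clauses $\varphi$ with $I\subseteq P_\varphi$.
3. The scope of constraint $r\in[k]$ consists of all $J$-subsets of $A_r$. A tuple is permitted if any two of its labels agree on their common variables.

A site sees only about a $k^{-\gamma}$ fraction of the formula, so its labels are short. Yet two sites that differ in one index share about an $\alpha$ fraction of their variables, which is much more. We exploit this by moving between sites one index at a time.

**Lemma 3:** With probability $1-o(1)$, for every $H\subseteq[m]$ with $|H|\le a\kappa$, fewer than $a\kappa$ constraints $r$ satisfy $|A_r\cap H|\ge3J^2$.

**Proof:** It suffices to treat $|H|=a\kappa$. Then $|H|/m=k^{-\delta^2+o(1)}$. A given $r$ satisfies the inequality with probability at most $2^a(|H|/m)^{3J^2}=k^{-3+o(1)}$. A union bound over $H$ and over the sets of $a\kappa$ constraints gives $(m\cdot k\cdot k^{-3+o(1)})^{a\kappa}$. This is $o(1)$, since $m\le k$. □

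From now on the sets $A_r$ are fixed and satisfy Lemma 3. The next definition records which labels coincide in a family of tuples, and forgets the labels themselves.

**Definition 4:** A *pattern* $G$ consists of a nonempty set of constraints and a partition of the pairs $(r,I)$, where $r$ is one of these constraints and $I$ is in its scope. Pairs in the same part must have the same site. The parts are called *vertices*, and $I(u)$ denotes the site of the vertex $u$.

A constraint $r$ *contains* $u$ if $(r,I(u))\in u$, and $\deg u$ is the number of such constraints. The pattern is *rich* if $\deg u\ge\lambda$ for all $u$.

For $Q\subseteq[m]$, the graph $G[Q]$ consists of the vertices $u$ with $I(u)\subseteq Q$. Two of them are adjacent if some constraint contains both.

We need a second moment estimate. A measure $\nu$ on subsets of $[m]$, of total mass $|\nu|\le1$, is *$\theta$-spread* if $\nu\{S\mid U\subseteq S\}\le\theta^{|U|}$ for every $U$.

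**Lemma 4:** Let $\nu$ be $\theta$-spread and supported on sets of size at most $t$. Let $Q$ be $p$-random, and put
$$\varepsilon=(1+\theta/p)^t-1,\qquad Z(Q)=\sum_{S\subseteq Q}\nu(S)p^{-|S|}.$$
Then $\mathbf E Z=|\nu|$ and $\operatorname{Var}Z\le\varepsilon$. Moreover, every function $f$ with values in $[0,F]$ satisfies
$$\sum_S\nu(S)\,\mathbf E\big[f(Q\cup S)-f(Q)\big]\le F\sqrt\varepsilon .$$

**Proof:** The expectation is immediate. For the variance,
$$\operatorname{Var}Z=\sum_{S,S'}\nu(S)\nu(S')\big(p^{-|S\cap S'|}-1\big)\le\sum_{S'}\nu(S')\sum_{\emptyset\ne U\subseteq S'}(\theta/p)^{|U|}\le\varepsilon .$$
Conditioned on $S\subseteq Q$, the set $Q$ has the unconditioned distribution of $Q\cup S$. So the last sum in the statement equals $\operatorname{Cov}(Z,f)$, and the Cauchy–Schwarz inequality applies. □

The next lemma is the heart of this subsection. It says that the holders of two independent random sets can choose connected vertices without communicating.

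**Lemma 5:** For every rich pattern $G$ there is a randomized rule which, given $P\subseteq[m]$, either fails or selects a vertex of $G[P]$, and which has the following property. Apply the rule independently to two independent $\alpha$-random sets $P,P'$. With probability $1-O(1/\sqrt{\log k})$, both applications succeed and the selected vertices are connected in $G[P\cup P']$.

**Proof:** *A reversible walk.* Let $\pi$ be the distribution on vertices proportional to the degree. Draw $u_0$ from $\pi$, and list $I(u_0)$ in a uniformly random order $i_1,\dots,i_J$. For $j=1,\dots,J$ take the following step:

1. Choose uniformly a constraint $r_j$ containing $u_{j-1}$.
2. Choose uniformly an index $i_{J+j}\in A_{r_j}\setminus I(u_{j-1})$.
3. Let $u_j$ be the vertex of $r_j$ with site $\{i_{j+1},\dots,i_{j+J}\}$.

The probability of a given sequence of indices, constraints and vertices is proportional to $\prod_{j=1}^{J-1}1/\deg u_j$. Hence the distribution is invariant under reversal. Note also that the whole walk lies in $G[I(u_0)\cup I(u_J)]$.

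Call an index *popular* for $u$ if it lies in $A_r$ for more than $(\deg u)/\kappa$ of the constraints $r$ containing $u$. There are at most $a\kappa$ such indices. By Lemma 3, a step chooses an index that is popular for the current vertex with probability at most
$$\frac{a\kappa}{\lambda}+\frac{3J^2}{a-J}=\frac1{8J}.$$
Call the walk *good* if neither it nor its reversal has such a step. It is good with probability at least $3/4$.

Let $\nu_u(v)$ be the probability, given $u_0=u$, that the walk is good and ends at $v$. By reversibility,
$$\pi(u)\nu_u(v)=\pi(v)\nu_v(u).\tag{1}$$
By Markov's inequality, the vertices $u$ with $|\nu_u|\ge1/2$ have $\pi$-measure at least $1/2$.

Given the past, a step chooses any specified unpopular index with probability at most $1/\kappa$. The elements of a set $U$ can be assigned to the steps in at most $J^{|U|}$ ways. Therefore the measure of $I(v)$ under $\nu_u$ is $(J/\kappa)$-spread. Splitting $U$ into two parts in all possible ways, we also get:

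$(*)$ For fixed $v$, the measure of $I(u)\cup I(v')$ under the weights $\nu_v(u)\nu_u(v')$ is $(2J/\kappa)$-spread.

We apply Lemma 4 with $\theta=2J/\kappa$, $t=2J$ and $p\ge\alpha$. In each application $\varepsilon=O(1/\log^3k)$.

*Two walks from one vertex usually end in one component.* Let $Q=P\cup P'$, which is $(2\alpha-\alpha^2)$-random. Let $D(v,v')$ be the probability that $v$ and $v'$ are not connected in $G[Q\cup I(v)\cup I(v')]$, and put
$$\operatorname{err}(u)=\sum_{v,v'}\nu_u(v)\nu_u(v')D(v,v').$$
Let $f_v(Q)$ be the logarithm of the size of the component of $v$ in $G[Q\cup I(v)]$. This function is monotone in $Q$. Its values lie between 0 and $O(\log k)$, since $G$ has $O(k)$ vertices.

Suppose that $\nu_u(v)\nu_u(v')>0$ and that $v,v'$ are not connected in $G[Q\cup I(v)\cup I(v')]$. Adding the indices $I(u)$ connects them through $u$, and so at least doubles the smaller of the two components. If that is the component of $v$, then
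$$f_v(Q\cup I(u)\cup I(v'))\ge f_v(Q\cup I(v'))+1\ge f_v(Q)+1 .$$
By the symmetry between $v$ and $v'$, and by (1),
$$\sum_u\pi(u)\operatorname{err}(u)\le2\sum_v\pi(v)\sum_{u,v'}\nu_v(u)\nu_u(v')\,\mathbf E\big[f_v(Q\cup I(u)\cup I(v'))-f_v(Q)\big].$$
By $(*)$ and Lemma 4, the right side is $O(1/\sqrt{\log k})$. We may thus fix a vertex $u$ with $|\nu_u|\ge1/2$ and $\operatorname{err}(u)=O(1/\sqrt{\log k})$.

*The rule.* Put $Z(P)=\alpha^{-J}\sum_{v:\,I(v)\subseteq P}\nu_u(v)$. Fail if $Z(P)<1/4$. Otherwise select a vertex $v$ of $G[P]$ with probability proportional to $\nu_u(v)$.

By Lemma 4 and Chebyshev's inequality, the rule fails with probability $O(1/\log^3k)$. A vertex $v$ belongs to $G[P]$ with probability $\alpha^J$. Conditioning on this amounts to replacing $P$ with $P\cup I(v)$, and for any such set, $v$ is selected with probability at most $4\alpha^{-J}\nu_u(v)$. Hence two disconnected vertices are selected with probability at most $16\operatorname{err}(u)$. □

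**Lemma 6:** With probability $1-o(1)$ the following hold. The labeling system has $2^{O(k)}$ labels and is constructed in time $2^{O(k)}$. If $\Phi$ is satisfiable, the system is satisfiable. If $\Phi$ is far, the system is $k^\delta$-thin.

**Proof:** The expected number of variables of a site is at most $3N(\Delta\alpha)^J=O(k)$. The variables can be divided into $2\Delta+1$ groups so that no two in a group share a clause. Within a group the sets $P_\xi$ are independent. By Chernoff's bound, all sites have $O(k)$ variables with probability $1-o(1)$. Scopes have constant size, so the first assertion follows. For the second, restrict a satisfying assignment to every site.

Assume now that $\Phi$ is far. Fix a rich pattern $G$, and apply the rule of Lemma 5 independently to all the sets $P_\varphi$. Call $\varphi$ *bad* in either of two cases:

* The rule fails on $P_\varphi$.
* For another clause $\varphi'$ sharing a variable with $\varphi$, both applications succeed, but the selected vertices are not connected in $G[P_\varphi\cup P_{\varphi'}]$.

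The expected number of bad clauses is $o(N)$. Changing one set $P_\varphi$, together with the coins of the rule for it, affects at most $3\Delta$ clauses. By the bounded differences inequality [McD89], there are at least $\mu N$ bad clauses with probability at most $\exp(-\mu^2N/(18\Delta^2))$.

The patterns do not depend on the sets $P_\varphi$, and their number is $2^{O(k\log k)}=2^{o(N)}$. So with probability $1-o(1)$ every rich pattern has fewer than $\mu N$ bad clauses. Assume this is the case.

Suppose that a set $S$ of labels covers more than $\lambda|S|$ constraints. For each covered constraint choose one permitted tuple within $S$. As long as some label occurs in at least one but fewer than $\lambda$ of the remaining tuples, discard those tuples. Each label causes this at most once, so some tuples remain. Equality of labels in the remaining tuples defines a rich pattern $G$ whose vertices are labels.

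For a clause $\varphi$ that is not bad, the selected label has its site inside $P_\varphi$. It therefore assigns all variables of $\varphi$ and satisfies $\varphi$. Let two such clauses $\varphi,\varphi'$ share a variable $\xi$. Their labels are joined by a path whose sites lie in $P_\varphi\cup P_{\varphi'}\subseteq P_\xi$. All labels on the path assign $\xi$, and consecutive ones agree, as they belong to a common permitted tuple.

The selected labels thus give one assignment that satisfies every clause that is not bad. This contradicts the assumption that $\Phi$ is far. Hence the system is $\lambda$-thin, and $\lambda\le k^\delta$. □

### 3.2 Reducing Labeling Systems into the K-Dimension

We now turn the system into a class whose vectors are indexed by the words $c\in\{0,1\}^k$. A word is divided into a head and a tail. A point reveals a bit of the tail only if it correctly describes some noise that the labels of a permitted tuple add to the head.

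In a satisfiable system a tree can measure the noise of one label per site and then read the tail. In a thin system, reading many bits requires many labels, and very few vectors share the same noise on all of them. The noise only turns zeros into ones. Lemma 9 uses this to preserve the leading constant.

Let $w=\lfloor k^{1-\gamma-2\delta}\rfloor$, and let $q=2^{b-1}$ be the largest power of two not exceeding $k^{1-\gamma-4\delta}$. Let $B$ be $w$ times the number of sites, and put $L=bB$. Then $B\le k^{1-\delta}$ and $3\log k\le L=O(k^{1-\delta}\log k)$. The elements of $[B]$ are called *blocks*. Divide them among the sites, $w$ blocks to each.

We use a prefix code $W_0\cup W_1\cup\cdots$. Let $W_0$ consist of $q+1$ of the $2q$ words of length $b$. Call the other $q-1$ words, and all shorter words, *open*. For $t\ge1$, the open words of length $b+t-1$ have $2(q-1)$ extensions by one bit. Let $W_t$ consist of half of them, and call the other half open. The codewords in $W_t$ have *level* $t$.

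**Definition 5:** Given $c\in\{0,1\}^k$, remove codewords from its left end until $B$ have been removed or the remainder is open. If a $j$-th codeword is removed, $t_j(c)$ is its level and $z_j(c)$ is the suffix following it. Otherwise $t_j(c)=\infty$.

If $B$ codewords are removed, their concatenation is the *head* of $c$, the head is *complete*, and $z_B(c)$ is the *tail*. Otherwise the head is $c$ and the tail is empty.

A head is a concatenation of $B$ words, each a codeword or an open word. There are at most $2q$ such words of each length. Hence the number $h$ of heads satisfies
$$\log h\le B\log(2q(k+1))=O(k^{1-\delta}\log k).\tag{2}$$

For every block $j$, label $\sigma$ of its site, level $t\le k$ and word $z$ of length at most $k$, choose $R(j,\sigma,t,z)\in W_t$ uniformly and independently. Say that $c$ is *raised at $(j,\sigma)$* if its $j$-th codeword exists and equals $R(j,\sigma,t_j(c),z_j(c))$. Put $y_j^\sigma(c)=t_j(c)+1$ in this case, and $y_j^\sigma(c)=t_j(c)$ otherwise.

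**Definition 6:** The class $C$ has one vector for each $c=c_1\cdots c_k\in\{0,1\}^k$. There are three kinds of points.

1. A *probe* is a triple $(j,\sigma,s)$, where $j$ is a block, $\sigma$ is a label of its site, and $0\le s\le k$. Its value is 1 iff $y_j^\sigma(c)>s$.
2. A *gate* consists of a constraint $r$, a permitted tuple of $r$, and a number $s_j\in\{0,\dots,k\}$ for each block $j$ of each site in the scope. Its value is 1 iff $c_{k+1-r}=1$ and $y_j^\sigma(c)=s_j$ for every label $\sigma$ of the tuple and every block $j$ of its site.
3. A *finisher* is a pair $(v,c')$, where $|v|\le k$ and $c'\in\{0,1\}^k$. Its value is 1 iff the tail of $c$ ends with $v$, the tail has length at most $|v|+L$, and $c\le c'$ lexicographically.

There are $2^{O(k)}$ points, and the matrix is constructed in time $2^{O(k)}$. If $c<c'$, the finisher formed by the tail of $c$ and by $c$ separates them. Hence $|C|=2^k$.

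**Lemma 7:** If the labeling system is satisfiable then $C$ is perfect, for every choice of $R$.

**Proof:** Fix a satisfying set of labels, and write $y_j$ for $y^\sigma_j$, where $\sigma$ is the chosen label of the site of $j$. Put $k'=k-L$.

The top $k'$ levels of our tree follow this procedure, cut off after $k'$ questions. For $j=1,\dots,B$, ask the probes $(j,\sigma,0),(j,\sigma,1),\dots$ until the answer is 0, which reveals $y_j$. Then ask the gates of the constraints $1,2,\dots$, with the chosen labels and with $s_j=y_j$. The answers of $c$ are the first $k'$ bits of
$$1^{y_1}0\;1^{y_2}0\cdots1^{y_B}0\;c_kc_{k-1}\cdots c_1 .$$

We show that these bits are uniform when $c$ is uniform. Put $z_0(c)=c$. We claim that if $\sum_{j\le i}(s_j+b)\le k$, then:

* The event $y_1=s_1,\dots,y_i=s_i$ has probability $\prod_{j\le i}2^{-s_j-1}$.
* Given this event, $z_i(c)$ has length at least $k-\sum_{j\le i}(s_j+b)$, and is uniform given its length.

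We use induction on $i$. The value $y_i$ depends only on $z_{i-1}(c)$. Let this word be uniform of a given length, which is at least $b+s$, where $s=s_i$. The event $y_i=s$ occurs in two ways.

First, the next codeword may have level $s$ and not be raised. For each possible suffix, exactly $|W_s|-1$ codewords do this. Second, if $s\ge1$, it may have level $s-1$ and be raised. For each possible suffix, exactly one codeword does this. In both cases the suffix is uniform and is as long as required. The total probability is $q2^{-b}=1/2$ for $s=0$, and
$$(q-2)2^{-b-s}+2^{-b-s+1}=2^{-s-1}$$
for $s\ge1$. This proves the claim.

Let $u$ be a word of length $k'$. Since $k'+bB=k$, the claim applies in both of the following cases.

**Case 1,** $u=1^{s_1}0\cdots1^{s_i}0\,1^s$ with $i<B$: Given the first $i$ values, the event $y_{i+1}\ge s$ has probability $1-\sum_{s'<s}2^{-s'-1}=2^{-s}$. So $u$ has probability $2^{-k'}$. In this case let $v$ be the empty word.

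**Case 2,** $u$ is $1^{s_1}0\cdots1^{s_B}0$ followed by the reversal of a word $v$: Given the $B$ values, the tail has length at least $|v|$, and it ends with $v$ with probability $2^{-|v|}$. Again $u$ has probability $2^{-k'}$.

Thus exactly $2^L$ vectors reach $u$, and their tails end with $v$. If such a vector has a complete head, the length of the head is
$$\sum_j(b+t_j)\ge\sum_j(y_j+1)\ge k'-|v| .$$
Otherwise its tail is empty. In either case the tail has length at most $|v|+L$. On these vectors the finishers $(v,c')$ therefore act as arbitrary lexicographic thresholds, and binary search adds $L$ full levels below $u$. □

We turn to thin systems. The vectors with a common head form a *cell*.

**Definition 7:** Let $S$ be a class and $x_1,\dots,x_d$ points. Put $S_0=S$ and $S_i=S_{i-1}^{x_i=1}$. The sequence is a *chain* of $S$ if $S_i\ne S_{i-1}$ for all $i$. Its *remainder* is $S_d$.

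Set
$$d_1=\Big\lceil\frac k{\log(q-1)}\Big\rceil,\qquad d_2=\Big\lceil\frac{k(q+1)}w\Big\rceil,\qquad d=d_1+(\lceil k^\delta\rceil+1)\,d_2 .$$
Since $d_2=O(k^{1-2\delta})$, we have
$$d=\frac{(1+o(1))\,k}{(1-\gamma-4\delta)\log k}.\tag{3}$$

**Lemma 8:** Let the labeling system be $k^\delta$-thin. With probability $1-o(1)$ over $R$, every chain of length $d$ of every cell has a remainder of at most $2^L$ vectors.

**Proof:** A cell with an incomplete head has one vector, so consider a cell with a complete head. Its vectors have the same levels $t_j$ and distinct suffixes $z_j$. Hence the events "$c$ is raised at $(j,\sigma)$" are independent over all $c$ in the cell and all pairs $(j,\sigma)$. Each has probability $1/(q+1)$ or $1/(q-1)$.

Consider two kinds of requirement on a vector of the cell.

(a) It is raised at each of $d_1$ specified pairs.

(b) For each of $d_2$ specified labels, it is raised at exactly a specified subset of the $w$ blocks of that label's site.

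A vector meets (a) with probability at most $(q-1)^{-d_1}\le2^{-k}$. It meets (b) with probability at most $(1-1/(q+1))^{wd_2}\le2^{-k}$. By independence, a given requirement is met by $k^3$ or more vectors with probability at most $1/(k^3)!$. There are $2^{O(k^2)}$ choices of a cell and a requirement. So with probability $1-o(1)$ every requirement is met by fewer than $k^3\le2^L$ vectors of every such cell. Assume this holds.

Take a chain of length $d$ with a nonempty remainder. Each $x_i$ is then nonconstant on $S_{i-1}$. There are three cases in which we are done.

* The chain contains a finisher. All tails in the cell have the same length, so at most $2^L$ vectors have value 1 there.
* The chain contains $d_1$ probes. A probe $(j,\sigma,s)$ that is nonconstant on the cell has $s=t_j$, and its value is 1 exactly when $c$ is raised at $(j,\sigma)$. So the remainder meets a requirement of kind (a).
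* The gates of the chain mention $d_2$ distinct labels. The remainder then meets a requirement of kind (b).

Suppose that none of these holds. The gates mention fewer than $d_2$ labels, and hence, by thinness, at most $k^\delta d_2$ constraints. Every gate $x_i$ mentions a label or a constraint that no earlier gate mentions, since otherwise it would be constant on $S_{i-1}$. So there are fewer than $(k^\delta+1)d_2$ gates. There are also fewer than $d_1$ probes and no finishers, so the chain is shorter than $d$, a contradiction. □

It remains to pass from the cells to their union.

**Lemma 9:** Let a class $C$ be the union of $h$ subclasses, in each of which every chain of length $d$ has a remainder of at most $2^L$ vectors. For every $0<\eta<1$,
$$K(C)\le\frac d{(1-\eta)^2}+\frac{\ln h}{\eta(1-\eta)}+\log h+L+1 .$$

**Proof:** Let $t$ be the least integer exceeding the sum of the first two terms. We may assume that $K(C)\ge t$. Walk $t$ steps down a $K(C)$-decision tree of $C$, choosing the edge 1 with probability $1-\eta$ each time.

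Fix a subclass. At any moment, let $S$ be the set of its vectors that have value 1 at all points where the walk chose the edge 1. Let $i$ be the number of steps at which $S$ has shrunk. The points of these steps form a chain with remainder $S$. Declare the subclass *dead* once the walk chooses the edge 0 at a point where all vectors of $S$ have value 1. No vector of a dead subclass reaches the current word.

Put $Y=(1-\eta)^i$ while the subclass is alive, and $Y=0$ afterwards. If all of $S$ has value 1 at the current point, the next step multiplies $Y$ by $1-\eta$ in expectation. Otherwise it multiplies $Y$ by $(1-\eta)^2+\eta$ in expectation. Both factors are at most $1-\eta(1-\eta)$. By Markov's inequality, the subclass ends alive with $i<d$ with probability at most
$$(1-\eta)^{-d}e^{-\eta(1-\eta)t}\le\exp\Big(\frac{\eta d}{1-\eta}-\eta(1-\eta)t\Big)<\frac1h .$$

Hence there is a word of length $t$ at which every subclass is dead or has $i\ge d$. At most $h2^L$ vectors reach this word, so $K(C)-t\le\log h+L$. □

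Apply Lemma 9 to the cells with $\eta=1/\log k$. By (2) and (3), its bound is $(1+o(1))d$. Together with Lemmas 6, 7 and 8, this gives:

**Theorem 4:** Fix $\gamma>0$ and $\delta=1/J$, for a positive integer $J$, with $\gamma+4\delta<1$. There is a randomized reduction, running in time $2^{O(k)}$ for $k=\lceil N^{1/(1+\gamma)}\rceil$, which with probability $1-o(1)$ maps a formula $\Phi$ as in Theorem 3 to a class $C$ of $2^k$ vectors such that:

1. If $\Phi$ is satisfiable, then $K(C)=k$.
2. If $\Phi$ is far, then $K(C)\le\dfrac{(1+o(1))\,k}{(1-\gamma-4\delta)\log k}$.

Our main result follows from Theorems 2, 3 and 4.

**Theorem 5:** Assume randomized ETH, and fix constants $\beta\ge1$ and $\gamma'\ge0$. The $\beta$-Gap Problem has a bounded-error algorithm running in time $n^{O((\log n)^{\gamma'})}$ if and only if $\gamma'\ge1-1/\beta$. The same holds for the task of finding, in a given perfect class of $2^k$ vectors with $k>2^\beta$, a decision tree of the class of depth greater than $\beta k/\log k$.

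**Proof:** Theorem 2 gives the algorithms. Conversely, let $\gamma'<1-1/\beta$. Choose $\gamma>\gamma'$ and $J$ with $\gamma+4\delta<1-1/\beta$. Then $1/(1-\gamma-4\delta)<\beta$, so for large $N$ Theorem 4 produces instances of the $\beta$-Gap Problem, with $\log n=O(k)$. An algorithm as in the statement would decide formulas with $M$ clauses in time
$$2^{O(k^{1+\gamma'})}=2^{O(N^{(1+\gamma')/(1+\gamma)})}=2^{o(M)},$$
contrary to randomized ETH. An algorithm for the second task also solves the $\beta$-Gap Problem: run it for its allotted time and verify the output. □

Since $\beta$ may be arbitrarily large, randomized ETH also rules out approximating $K$ within any constant factor in time $n^{O((\log n)^{\gamma'})}$, for every constant $\gamma'<1$.

Theorem 5 determines the exponent of $n$ only up to a factor $(\log n)^{o(1)}$, and only for constant $\beta$. For ratios that are $o(\log k)$, Lemma 2 still gives a tradeoff between time and depth. We do not know whether it is tight there.

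## 4 Acknowledgments

Several ideas used here come from earlier work. Giving each point of a perfect class one copy per label is the blow-up of [FL98]. Masking a rich class by a consistency relation, and bounding $K$ by counting the answers 1, follows [Man23].

Greedy splitting was analyzed for identification trees in [KPB99], and [LLM20] combines it with exhaustive search of bounded depth. The recurrence in Lemma 1 is that of the tree version of Sauer's lemma [EH89, BPS09].

Labels that assign random subsets of the clauses are used in [DM18], whose agreement theorem treats one label per site. Constraint satisfaction with lists of labels is studied in [GRS24]. Lemma 4 is a standard planting computation for spread measures; see [ALWZ21, MNSZ22].
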